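# How Stray Labels Bound the Cost of Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that groups its inputs before seeing labels may pool the wrong observations. How much must we know about those pools to bound its risk? Anonymous (2027) determine the optimal risk of such learners within a factor of three, through an exact analysis of shrinkage under the wrong grouping. We show that one count suffices: the number of pooled labels that do not carry the response being predicted. A two-line inequality, linear in that count, gives the oracle risk as its equality case and both upper bounds by averaging. It replaces the multinomial moments, the exact penalty formula and its polynomial bound, and the second predictor of the original proof. We obtain the full theorem from first principles, with all constants, both label designs, and adaptive selection. A separate short argument improves the factor from three to two.

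## 1 Introduction

Anonymous (2027) study a regression task on a square grid, where the response is constant along rows or along columns. A committed learner chooses between the two from unlabeled evidence and then fits responses within its choice. Their main theorem (their Thm. 1) says that the best achievable risk is governed by two terms: the risk of an oracle told the grouping, and the cost of guessing it wrongly.

What makes the upper bound work? If the learner pools by column when rows are correct, each pool holds a random mixture of responses. The original proof computes the error of this mixture exactly and then bounds the resulting formula. A second predictor supplies the other half of the upper bound. Neither step is needed. For a pool of given size, the fit has the largest variance when all labels carry the same response. Mixing can therefore hurt only through the covariance with the target, and that covariance is a count.

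Call a pooled label a *stray* if it carries a response other than the target. Take twelve labels, response variance 1, and noise variance 0.25. With no strays, shrinkage has mean squared error $1/49$. Each stray adds at most $8/49$, whichever response it carries and however the other strays are arranged.

This observation gives three results. A pooling inequality covers correct and incorrect groupings at once (Eq. 3). Its average bounds the risk of a single learner (Eq. 4), from which both upper bounds of the theorem are read off. A refined lower bound, which the theorem does not need, narrows the gap to a factor of two (Eq. 5). App. A contains the complete proof of the theorem.

## 2 Related Work

Cluster assumptions let unlabeled data determine which labels to pool (Rigollet, 2007; Singh et al., 2008). The closest work is Anonymous (2027), whose Apps. A.1–A.2 give the only earlier proof of the theorem that we know. The model, the theorem, and the learner are theirs. So is the division of the lower bound into oracle, projection, and testing steps, which we keep. We replace their analysis of the learner.

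Our other ingredients are classical. The weight $k/(a+k)$ and its analysis by second moments come from credibility theory (Bühlmann, 1967), and its Bayes optimality for Gaussian data is an instance of exact credibility (Jewell, 1974). Flåm et al. (2011) bound Gaussian-mixture estimation error below by an oracle and above by a linear estimator. The testing step is the argument of Neyman & Pearson (1933) in its usual two-point form (Tsybakov, 2009, Ch. 2). The constant two has a counterpart in nearest-neighbor regression, where unexplained variation is paid for in both the training label and the test response (Cover, 1968). We prove each step directly and invoke none of these results.

## 3 Method

### 3.1 Responses, contexts, and committed learners

Let $r\ge2$, $\tau^2,\sigma^2>0$, and $\Delta\ge0$ be known, and let $g\in\{+1,-1\}$ be unknown. For $j\in[r]$ and $i\in[N]$, draw independently

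$$\theta_j\sim\mathcal N(0,\tau^2),\qquad U_i,V_i\sim\mathrm{Unif}[r],\qquad Z_i\sim\mathcal N(g\Delta,1),\qquad \xi_i\sim\mathcal N(0,\sigma^2).$$

Put $f_{+1}(u,v)=\theta_u$ and $f_{-1}(u,v)=\theta_v$. Record $i$ has row $U_i$, column $V_i$, context $Z_i$, and label $Y_i=f_g(U_i,V_i)+\xi_i$. Labels are revealed on an independent set $S\subseteq[N]$. Either $S$ includes each record independently with probability $\rho$, or it is a uniform set of size $m$. The number of labels in any given row or column then has the law of

$$K\sim\mathrm{Bin}(N,\rho/r)\qquad\text{or}\qquad K\sim\mathrm{Bin}(m,1/r),$$

respectively. We call $(S,U_{1:N},V_{1:N})$ the *design*.

A representation-first learner, in the class $\mathrm{RF}(B)$, selects $\widehat g$ from the rows, the columns, and at most $B\le N$ contexts. It may randomize and may choose the contexts adaptively. It then sees the labels and returns any $\widehat f$ that depends only on $u$ if $\widehat g=+1$, and only on $v$ if $\widehat g=-1$. Loss and risk are

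$$L_g=\frac1{r^2}\sum_{u,v}\big(\widehat f(u,v)-f_g(u,v)\big)^2,\qquad R(\widehat f)=\max_g\mathbb E_gL_g,\qquad R^*=\inf_{\widehat f\in\mathrm{RF}(B)}R(\widehat f),\tag{1}$$

where $\mathbb E_g$ averages all randomness, including $\theta$. With $Q$ the standard normal upper tail, set

$$a=\frac{\sigma^2}{\tau^2},\qquad c=\tau^2\Big(1-\frac1r\Big),\qquad p=Q(\Delta\sqrt B),\qquad R_{\rm or}=\mathbb E\,\frac{a\tau^2}{a+K}.$$

The theorem of Anonymous (2027) is

$$\max\{R_{\rm or},\,cp\}\le R^*\le\min\{\tau^2,\;R_{\rm or}+2cp\}.\tag{2}$$

### 3.2 What does a stray label cost?

For a pool $J\subseteq S$ of $k\ge0$ records, define the shrunken mean

$$M_J=\frac1{a+k}\sum_{i\in J}Y_i .$$

Suppose $J$ is chosen without reading labels and $d$ of its members are strays for $\theta_u$. Lemma A1 shows that

$$\text{mean squared error of }M_J\text{ for }\theta_u\ \le\ \tau^2\,\frac{a+2d}{a+k},\tag{3}$$

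with equality at $d=0$. The right side is linear in $d$, so only the mean number of strays matters. When the learner selects by the sign of the context sum, each pooled label is a stray for the test response with probability $p(1-1/r)$. This gives

$$R^*\le\mathbb E\,\frac{a\cdot\tau^2+K\cdot2cp}{a+K}.\tag{4}$$

The bound is a weighted average of $\tau^2$ and the smaller number $2cp$, and its first summand is $R_{\rm or}$. Both upper bounds in (2) follow. Table 1 compares the two routes.

**Table 1: Steps in the upper bound.**

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Describe a wrong pool | Multinomial counts and their second moments | Mean number of strays |
| Bound its error | Derive the penalty $c\,k(2a+k+1)/(a+k)^2$, then prove a polynomial inequality for integer $k$ | Eq. 3, which also gives the oracle risk |
| Reach risk $\tau^2$ | Add the zero predictor and select the better procedure | Contained in Eq. 4 |

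### 3.3 When the bounds are compared more closely

Write $\lambda=R_{\rm or}/\tau^2$ and $x_+=\max\{x,0\}$. App. B proves

$$R_{\rm or}+cp\,(1-2\lambda)_+\le R^*\le R_{\rm or}+2cp\,(1-\lambda).\tag{5}$$

The right side restates (4) and is at most twice the left side.

## 4 Conclusion and Limitations

To bound the cost of commitment, it is enough to know how many pooled labels are strays. One expansion of a square then supplies the oracle risk and the whole upper bound.

**Exact risk.** Eq. 4 is an inequality. The exact shrinkage risk of Anonymous (2027) is sharper, and their study of input–label interaction still needs it.

**Scope.** The simplification lies in the estimation part of the proof. The projection and testing steps are the original ones, written out in full.

**Constants.** We do not claim that the factor of two in (5) is optimal.

## A Finite-Risk Bounds by Counting Strays

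### A.1 Pooling inequality and lower bounds

**Theorem 1 (finite-risk bounds; Anonymous, 2027).** Let $r\ge2$, $\tau^2,\sigma^2>0$, $\Delta\ge0$, and let $0\le B\le N$ be integers. Under either label design of Sec. 3.1, with any $\rho\in[0,1]$ or any integer $0\le m\le N$,

$$\max\{R_{\rm or},\,cp\}\ \le\ R^*\ \le\ \min\{\tau^2,\;R_{\rm or}+2cp\}\ \le\ 3\max\{R_{\rm or},\,cp\}.$$

Let $\mathbb E'$ average over $(\theta,\xi)$ alone, holding fixed the design, the contexts, and the learner's random seed, which are independent of $(\theta,\xi)$. Under $\mathbb E'$, the choice $\widehat g$ is a constant and $\widehat f$ is a function of $Y_S$. We write the calculations of error for $g=+1$. Exchanging rows and columns gives them for $g=-1$.

**Lemma A1 (pooling).** If $J\subseteq S$ has $k$ records, of which $d$ lie outside row $u$, then

$$\mathbb E'(\theta_u-M_J)^2\le\tau^2\,\frac{a+2d}{a+k},\qquad\text{with equality if }d=0.$$

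*Proof.* We have $\mathbb E'\theta_{U_i}\theta_{U_j}\le\tau^2$, with equality for records in the same row. Since $\sigma^2=a\tau^2$,

$$\mathbb E'M_J^2\le\frac{k^2\tau^2+k\sigma^2}{(a+k)^2}=\tau^2\frac{k}{a+k},\qquad \mathbb E'\theta_uM_J=\tau^2\frac{k-d}{a+k}.$$

Expand the square and use $(a+k)-2(k-d)+k=a+2d$. ∎

**Proof of necessity.** *Oracle term.* Let $J$ consist of all $k$ labeled records in row $u$. The variable

$$(a+k)(\theta_u-M_J)=a\theta_u-\sum_{i\in J}\xi_i$$

has covariance $a\tau^2-\sigma^2=0$ with each label in $J$, and covariance zero with every other label. By joint Gaussianity, this centered variable is independent of $Y_S$. The equality case of Lemma A1 therefore gives, for every function $t$ of $Y_S$,

$$\mathbb E'(\theta_u-t)^2=\frac{a\tau^2}{a+k}+\mathbb E'(M_J-t)^2.\tag{A1}$$

Take $t=\widehat f(u,v)$, drop the last term, and average to get $R(\widehat f)\ge R_{\rm or}$.

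*Structural term.* If $\widehat g\ne g$, then $\widehat f$ is constant down each column. The best constant is the mean $\bar\theta$ of the responses, so

$$\mathbb E'L_g\ge\mathbb E'\Big[\frac1r\sum_u\theta_u^2-\bar\theta^2\Big]=c.$$

Thus $R(\widehat f)\ge c\max_g\Pr_g(\widehat g\ne g)$, and it remains to show that this maximum is at least $p$.

Fix the design and the seed, whose joint law does not depend on $g$. By adding reads that are ignored, we may assume that the selector reads exactly $B$ distinct contexts. Each index is determined by the values already read, so each new value is a fresh $\mathcal N(g\Delta,1)$ variable. Hence $\widehat g$ is a function of a vector $z$ with the density $q_g$ of $\mathcal N(g\Delta,1)^{\otimes B}$, and

$$\sum_g\Pr_g(\widehat g\ne g\mid\text{design, seed})\ \ge\ \int\min\{q_{+1},q_{-1}\}=2p.\tag{A2}$$

For the equality, note that $q_{+1}/q_{-1}=\exp(2\Delta\sum_iz_i)$. The integral is therefore the sum of the two error probabilities of the test $\operatorname{sign}\sum_iz_i$, and each is $Q(\Delta\sqrt B)$. At $B=0$, both sides equal one. Averaging (A2) gives $\max_g\Pr_g(\widehat g\ne g)\ge p$. ∎

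### A.2 One learner for both upper bounds

**Proof of sufficiency.** Let $\widehat g=\operatorname{sign}(Z_1+\dots+Z_B)$, with a fair coin on ties. Under either $g$, this choice is wrong with probability $p$, independently of the design. At $(u,v)$, predict $M_J$, where $J$ holds the labeled records of row $u$ if $\widehat g=+1$ and of column $v$ if $\widehat g=-1$. This learner belongs to $\mathrm{RF}(B)$. Given either value of $\widehat g$, the size $k=|J|$ has the law of $K$.

If $\widehat g=g$, then $d=0$. Otherwise $J$ does not depend on $u$, and each of its members lies outside $r-1$ of the $r$ rows, so $d$ averages to $k(1-1/r)$ over $u$. Averaging Lemma A1 gives

$$R(\widehat f)\le\mathbb E\,\frac{a\tau^2+2cpK}{a+K}.$$

This is at most $R_{\rm or}+2cp$ because $K\le a+K$. It is at most $\tau^2$ because $2cp\le c\le\tau^2$. Finally, $R_{\rm or}+2cp\le3\max\{R_{\rm or},cp\}$, which completes the proof of Theorem 1. ∎

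## B A Twofold Comparison

**Proposition B1 (matching within two).** Under the hypotheses of Theorem 1, the bounds (5) hold, and the upper bound is at most twice the lower.

*Proof.* The upper bound is (4), since $\mathbb E[K/(a+K)]=1-\lambda$.

For the lower bound, let $\lambda_{+1}$ and $\lambda_{-1}$ be the averages of $a/(a+k)$ over the label counts $k$ of the rows and of the columns. Both are functions of the design, lie in $[0,1]$, and have mean $\lambda$.

Take $g=+1$, and let $M_u$ be the shrunken mean of the $k_u$ labels in row $u$. Under $\mathbb E'$, the $M_u$ are independent and centered, with variances $\tau^2k_u/(a+k_u)$. Writing $\bar M$ for their mean, we get

$$\mathbb E'\,\frac1r\sum_u(M_u-\bar M)^2=\Big(1-\frac1r\Big)\frac1r\sum_u\frac{\tau^2k_u}{a+k_u}=c\,(1-\lambda_{+1}).$$

If $\widehat g\ne g$, then $\widehat f$ is constant down each column, so the grid average of the last term of (A1) is at least this amount. Put $w=(1-\lambda_{+1}-\lambda_{-1})_+$. Since $w\le1-\lambda_g$, for either $g$ we have

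$$\mathbb E'L_g\ge\tau^2\lambda_g+c\,w\,\mathbf 1\{\widehat g\ne g\}.$$

The weight $w$ is nonnegative and depends only on the design. Averaging over the two values of $g$ and applying (A2) gives

$$R(\widehat f)\ge R_{\rm or}+cp\,\mathbb Ew\ge R_{\rm or}+cp\,(1-2\lambda)_+ .$$

Twice this lower bound exceeds the upper bound by at least

$$2R_{\rm or}+2cp(1-2\lambda)-R_{\rm or}-2cp(1-\lambda)=\lambda(\tau^2-2cp)\ge0.\qquad∎$$
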